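# How evenly can a GFlowNet spread its flow?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum entropy GFlowNets use a single backward policy that maximizes trajectory entropy for every target. On the hypergrid, they have also been observed to spread flow over intermediate states more evenly than the uniform backward policy. We determine how far this second property can be improved. We measure unevenness by the Rényi divergence of order $\alpha$ from a perfectly even flow, for the worst object on the planar grid of side $L$. The maximum entropy backward loses $\frac12\log L+O(1)$ nats at every order. We prove that the best backward policy loses $\gamma(\alpha)\log L+O(\log\log L)$, where $\gamma(\alpha)$ is $0$ for $\alpha\le2$, $(\alpha-2)/(\alpha-1)$ for $2\le\alpha\le3$, and $1/2$ for $\alpha\ge3$. The maximum entropy backward is therefore optimal to leading order exactly when $\alpha\ge3$. For Shannon entropy, a multiscale policy reduces the loss to $O(\log\log L)$ in every fixed dimension. In general layered environments with $k$ objects, the worst-case unavoidable loss is $\log k-O(\log\log k)$.

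## 1 INTRODUCTION

A Generative Flow Network (GFN) builds an object by a sequence of actions, so that objects appear with prescribed probabilities (Bengio et al., 2021). Many sequences usually build the same object, and the backward policy decides how they share its probability. Zhang et al. (2022) showed that the uniform backward maximizes trajectory entropy in a special class of environments. Mohammadpour et al. (2024) removed this restriction. By counting paths, they obtained one backward policy that is optimal for all targets at once.

Their theorem on trajectory entropy is exact. They also report a second benefit: their policy explores intermediate states better, and their plots for the $64^2$ grid show a visibly more even flow. This concerns the entropy of the visited state (Hazan et al., 2019), which is a different objective (Tiapkin et al., 2023). To our knowledge, it was not known how well any backward policy can do on it.

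For a single object on the planar grid, a perfectly even flow exists. The difficulty is that a backward policy sees only the current state, so all objects must share it. We determine the price of this sharing. The table gives the coefficient of $\log L$ in the worst-case loss. Order $1$ is the average loss of Shannon entropy per step, order $2$ measures collisions between two trajectories, and order $\infty$ measures the most overloaded state.

| Backward policy | $1\le\alpha\le2$ | $2\le\alpha\le3$ | $3\le\alpha\le\infty$ |
|---|---|---|---|
| Uniform | $1$ | $1$ | $1$ |
| Maximum entropy | $1/2$ | $1/2$ | $1/2$ |
| Best possible | $0$ | $(\alpha-2)/(\alpha-1)$ | $1/2$ |

We make four contributions.

1. We prove a lower bound for every backward policy on the grid, fixed or learned. At orders $\alpha\ge3$, no policy improves on the maximum entropy backward by more than $\log\log L+O(1)$.
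2. We construct a policy that matches the lower bound at the remaining orders. It spreads flow by repeatedly concentrating it in hubs, at all scales.
3. We extend the improvement in Shannon entropy to every fixed dimension.
4. We show that this improvement depends on the environment. With $k$ objects, a loss of nearly $\log k$ can be forced, and a loss of at most $\log k$ is always attainable.

## 2 BACKGROUND AND NOTATION

Logarithms are natural unless a base is shown. We write $H$ for Shannon entropy and $I$ for mutual information. All Markov decision processes (MDPs) are finite, deterministic and acyclic, with one initial state. Proofs are collected in the appendices.

### 2.1 Generative flow networks

A backward policy $q$ assigns to each noninitial state a distribution over its incoming transitions. Together with a target $p$, it determines a GFN: draw an object $x$ from $p$, run $q$ back to the initial state, and reverse the trajectory. The reversed process follows a Markov forward policy, and every GFN arises in this way (Bengio et al., 2023).

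Let $\mu^x(s)$ be the probability that $q$, started at $x$, visits $s$. This is the state marginal of the GFN conditioned on producing $x$. It does not depend on $p$.

Any distribution over trajectories can be *Markovized*: let $q$ at $s$ be the conditional law of the transition used to enter $s$. Running $q$ from the same terminal distribution gives the same state marginals, by induction in reverse topological order.

The hypergrid has states $\{0,\dots,L\}^d$. An action increments one coordinate or stops. Stopping has a unique inverse, so we identify each object with its grid point. Layer $t$ consists of the states whose coordinate sum $|s|$ equals $t$.

The *uniform backward* $q_{\rm U}$ picks a parent uniformly. The *maximum entropy backward* $q_{\rm ME}$ picks the parent $s$ of $s'$ with probability $n(s)/n(s')$, where $n$ counts paths from the origin. It makes all paths to $x$ equally likely (Mohammadpour et al., 2024).

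### 2.2 Crowding

The ancestors of $x$, including $x$, form the box $B_x=\{s:0\le s\le x\}$. Let $w_x(t)$ be the number of them in layer $t$. In the plane,
$$w_{(a,b)}(t)=1+\min(a,\,b,\,t,\,a+b-t).$$
The *occupancy measure* $\mu^x/(|x|+1)$ is the law of the state at a uniformly random step. In a perfectly even flow, it would give $s\in B_x$ the probability $1/((|x|+1)\,w_x(|s|))$.

**Definition 1.** The *crowding* $D_\alpha(q,x)$ is the Rényi divergence of order $\alpha$ of the occupancy measure from the even one. For $\alpha=1+\beta\in(1,\infty)$,
$$D_\alpha(q,x)=\frac1\beta\log\Big[\frac1{|x|+1}\sum_{s\in B_x}\mu^x(s)\big(w_x(|s|)\,\mu^x(s)\big)^{\beta}\Big].$$
Orders $1$ and $\infty$ are defined by limits. We set $D_\alpha(q)=\max_xD_\alpha(q,x)$.

Thus $D_1(q,x)$ is the average over layers of $\log w_x(t)$ minus the entropy of the state in layer $t$. Also, $D_\infty(q,x)=\log\max_s w_x(|s|)\mu^x(s)$.

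Crowding is nonnegative and nondecreasing in $\alpha$. Rényi divergence is jointly quasi-convex (van Erven and Harremoës, 2014), so $D_\alpha(q)$ also bounds the divergence after both measures are averaged over any target. Crowding is continuous in $q$, so requiring positive transition probabilities would not change our bounds.

The next proposition shows that, in the plane, crowding arises only because objects share a policy.

**Proposition 1.** *Let $d=2$. For each $x$ there is a backward policy $q_x$ with $D_\infty(q_x,x)=0$.*

## 3 FROM MAXIMUM ENTROPY TO EVEN FLOWS

In this section $d=2$, $L$ is large, and all implied constants are absolute. We first quantify the observation of Mohammadpour et al. (2024).

**Proposition 2.** *For every $\alpha\in[1,\infty]$,*
$$D_\alpha(q_{\rm U})=\log L+O(\log\log L),\qquad D_\alpha(q_{\rm ME})=\tfrac12\log L+O(1).$$

### 3.1 A lower bound for every backward policy

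Two lattice paths in the plane can exchange their order only by meeting, and a Markov chain forgets where it came from when they do. As a result, the quantile of a trajectory within its layer changes slowly unless some states carry large probability. The following lemma makes this precise. Its proof applies the forward-backward martingale decomposition of Lyons and Zheng (1988) to the quantile.

**Lemma 1.** *Let $X_0,\dots,X_T$ be a finitely supported, possibly time-inhomogeneous Markov chain on $\mathbb Z$ with increments in $\{0,1\}$. For $\beta\in[1,2]$, let*
$$\sigma=\Big(\sum_{t=0}^T\sum_i\mathbb P(X_t=i)^{1+\beta}\Big)^{1/\beta}.$$
*Then $I(X_0;X_T)\ge-\log(2e\sigma)$.*

An uncrowded flow therefore remembers its past. Every grid point is also an object, so we can restart the argument along the trajectory. If crowding is too small, the trajectory remembers more than one layer can store.

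**Theorem 1.** *For every backward policy $q$ and every $\alpha\in[2,3]$, some object $x$ with both coordinates at least $L/2$ satisfies*
$$D_\alpha(q,x)\ge\frac{\alpha-2}{\alpha-1}\log L-\log\log L-O(1).$$

The theorem covers learned backward policies. For a target of full support, it applies to every GFN, conditioned on a suitable object.

### 3.2 The hub backward

Lemma 1 suggests how to do better than diffusion. A *hub*, meaning a state through which a whole bundle of paths passes, erases the position within the bundle. The flow can then fan out at linear speed. Every starting state needs a hub soon, so hubs are required at all scales, and they must be rare enough not to cause crowding themselves.

Define the *overlap* and the *aspect ratio* by
$$\operatorname{ov}(q,x)=\sum_s\mu^x(s)^2,\qquad \kappa(a,b)=\frac{1+\max(a,b)}{1+\min(a,b)}.$$
The overlap is the expected number of states shared by two independent trajectories to $x$. A *partial policy* on a set $\mathcal A$ of states is a backward policy that is defined on $\mathcal A$ and never leaves it.

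**Lemma 2.** *For every $x$ there is a partial policy on a set $\mathcal A_x$, with $x\in\mathcal A_x\subseteq B_x$, whose overlap from every state of $\mathcal A_x$ is $O(\kappa(x)\log^4(|x|+2))$.*

The set $\mathcal A_x$ has holes, because the flow contracts around each hub. We cover the grid with translates of such sets and combine them by priority.

**Lemma 3.** *Suppose that $M$ partial policies on sets $\mathcal A_1,\dots,\mathcal A_M$ cover the grid, and that the $r$-th has overlap at most $K_r$ from every state of $\mathcal A_r$. Then some backward policy $q$ satisfies $\operatorname{ov}(q,x)\le M\min\{K_r:x\in\mathcal A_r\}$ for all $x$.*

**Theorem 2.** *There is a backward policy $q_{\rm hub}$ with $\operatorname{ov}(q_{\rm hub},x)=O(\kappa(x)\log^{11}L)$ for every $x$. In particular, $D_2(q_{\rm hub})=O(\log\log L)$.*

Together, these results determine the optimum at every order.

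**Theorem 3.** *For every $\alpha\in[1,\infty]$,*
$$\min_qD_\alpha(q)=\gamma(\alpha)\log L+O(\log\log L),\qquad
\gamma(\alpha)=\begin{cases}0&\alpha\le2,\\ \frac{\alpha-2}{\alpha-1}&2\le\alpha\le3,\\ \frac12&\alpha\ge3.\end{cases}$$
*The bound is attained by $q_{\rm hub}$ for $\alpha\le3$ and by $q_{\rm ME}$ for $\alpha\ge3$.*

The exponent has a simple reading. Diffusion costs $\frac12\log L$, while sending the whole flow through one state in the middle of the box costs about $\frac{\alpha-2}{\alpha-1}\log L$ when $\alpha>2$. Up to lower-order terms, every policy pays the smaller of the two.

### 3.3 Remarks on unpredictable paths

For a process $S$ on $\mathbb Z$ with $S_0=0$ and steps $\pm1$, the predictability profile is
$$\mathrm{PRE}(r)=\sup\,\mathbb P(S_{t+r}=y\mid S_0,\dots,S_t),$$
with the supremum over $t$, $y$ and all histories. Simple random walk has a profile of order $r^{-1/2}$. Benjamini, Pemantle and Peres (1998) constructed processes with profile $O(r^{-c})$ for every $c<1$. Häggström and Mossel (1998) sharpened this, and Hoffman (1998) proved their bound optimal.

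These processes use the history of the path. Our lower bound shows that they must do so when $c>1/2$.

**Corollary 1.** *If $S$ is a Markov chain, even a time-inhomogeneous one, then $\sum_r\mathrm{PRE}(r)^2=\infty$.*

## 4 BEYOND THE PLANAR GRID

### 4.1 Higher dimensions

Theorem 1 applies to the planar faces of any hypergrid. For Shannon entropy, the construction extends as well, and its advantage grows with the dimension.

**Theorem 4.** *For every fixed $d\ge2$, some backward policy has $D_1(q)=O_d(\log\log L)$, whereas $D_1(q_{\rm ME})\ge\frac{d-1}2\log L-O_d(1)$.*

### 4.2 General MDPs

Now consider a layered MDP whose $k$ terminal states all lie in the last layer. Define $D_1(q,x)$ as before, with $w_x(t)$ the number of ancestors of $x$ in layer $t$. An even flow need not exist, so we compare with the best policy for each object:
$$R_x(q)=D_1(q,x)-\min_{q'}D_1(q',x).$$

**Theorem 5.** *(a) Every such MDP has a backward policy with $\max_xR_x(q)\le\log k$.*

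*(b) For every power of two $k\ge4$, there is such an MDP in which every backward policy has*
$$\max_xR_x(q)\ge\log k-2\log\log_2k-1.$$

In the example, a letter is repeatedly hidden in a word and then extracted. A policy that is told the object can follow the letter, while a shared policy cannot do so cheaply. The state space is exponentially large in $k$.

## 5 CONCLUSION

On the planar grid, the maximum entropy backward controls the most overloaded states essentially as well as any backward policy can. For Shannon and collision entropy, its loss can be reduced from $\frac12\log L$ to $O(\log\log L)$.

A fixed backward policy is a memoryless form of oblivious routing. For congestion with $k$ commodities and routes that may depend on the commodity, the optimal ratio in directed graphs is $\Theta(\sqrt k)$ (Azar et al., 2003; Al-Najjar et al., 2022). Our example in Theorem 5 is related in spirit to the lower bound of Azar et al. Chiesa et al. (2016) give a linear lower bound for memoryless routing that rests on the need to avoid forwarding loops, an issue that does not arise in acyclic MDPs.

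The discrete martingale decomposition that we use appears in Naor et al. (2006). Halberstam and Hutchcroft (2020) apply this method to collisions of walks in dynamic environments. The paths in Lemma 2 share the idea of superposing drifts at many scales with Häggström and Mossel (1998). Within the GFN literature, Shen et al. (2023) guide the backward policy using the object, and Gritsaev et al. (2026) learn the generation order. Da Silva et al. (2026) show that path dependence increases the expressivity of parametric samplers. Our lower bounds hold with no restriction on parameterization.

Our results are asymptotic. We have not optimized the exponent $11$, and we claim no advantage for $q_{\rm hub}$ on a $64^2$ grid or in training speed. We do not know whether the $\log\log L$ terms are necessary, or what the optimum is when $d\ge3$ and $\alpha>1$.

## A PROOFS FOR SECTION 2 (BACKGROUND AND NOTATION)

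**Proof of Proposition 1.** Let $x=(a,b)$. The ancestors in layer $t$ have first coordinates from $l_t=\max(0,t-b)$ to $h_t=\min(a,t)$. Take $U$ uniform on $[0,1)$ and set $y_t=(1-U)l_t+U(h_t+1)$.

The increments of $y_t$ lie in $[0,1]$, so $(\lfloor y_t\rfloor,t-\lfloor y_t\rfloor)$ is a trajectory to $x$. It is uniform on the ancestors in each layer. Its Markovization is the required policy. ∎

## B PROOFS FOR SECTION 3 (FROM MAXIMUM ENTROPY TO EVEN FLOWS)

**Proof of Proposition 2.** By monotonicity, it suffices to bound $D_\infty$ from above and $D_1$ from below.

*Uniform backward.* Every policy has $D_\infty\le\log(L+1)$. Take $x=(L,b)$ with $b=\lceil L/\log L\rceil$. While the second coordinate is positive, it decreases with probability at least $1/2$. The expected number of visited states off the horizontal axis is therefore at most $2b$.

The entropy in a layer is at most $\log2+\mathbb P(\text{off the axis})\log(L+1)$, so its average over layers is $O(1)$. On the other hand, $w_x(t)=b+1$ in all but an $O(1/\log L)$ fraction of the layers. Hence $D_1(q_{\rm U},x)\ge\log L-\log\log L-O(1)$.

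*Maximum entropy backward.* Let $x=(a,b)$, $N=a+b$ and $w=w_x(t)$. We may assume $w\ge2$. The first coordinate in layer $t$ is hypergeometric, with variance
$$v=\frac{t(N-t)ab}{N^2(N-1)}\ge\frac{\min(t,N-t)\min(a,b)}{4N}\ge\frac{(w-1)^2}{4N}.$$
A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Its characteristic function thus has modulus at most $\exp(-2v\sin^2(\theta/2))\le\exp(-2v\theta^2/\pi^2)$ on $[-\pi,\pi]$. By Fourier inversion, each atom is at most $v^{-1/2}$. This gives $w\mu^x(s)\le4\sqrt N$, and so $D_\infty(q_{\rm ME})\le\frac12\log L+O(1)$.

We prove the lower bound in any dimension $d$. Take $x=(L,\dots,L)$. In each layer, every coordinate is hypergeometric with variance at most $L$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. Since $d-1$ coordinates determine the state, each layer has entropy at most $\frac{d-1}2\log L+O_d(1)$.

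The sequence $w_x(t)$ is symmetric and unimodal, being the coefficient sequence of $(1+z+\dots+z^L)^d$. For $t\le dL/2$,
$$w_x(t)\ge w_x(\lfloor t/d\rfloor)=\binom{\lfloor t/d\rfloor+d-1}{d-1}.$$
The average of $\log w_x(t)$ is therefore at least $(d-1)\log L-O_d(1)$, and
$$D_1(q_{\rm ME})\ge\tfrac{d-1}2\log L-O_d(1).\tag{1}$$
∎

**Proof of Lemma 1.** Let $Q_t(i)=[\mathbb P(X_t<i),\mathbb P(X_t\le i))$. For each $t$, these intervals partition $[0,1)$.

The increments lie in $\{0,1\}$, so one of the events $\{X_t\le i\}$ and $\{X_{t+1}\le j\}$ contains the other, for all $i,j$. The joint distribution function of $(X_t,X_{t+1})$ is thus the minimum of the two marginal ones. It follows that
$$\mathbb P(X_t=i,\ X_{t+1}=j)=|Q_t(i)\cap Q_{t+1}(j)|.$$

We can therefore generate the chain as follows. Take $U_0$ uniform on $[0,1)$. For $t=0,\dots,T$, define $X_t$ by $U_t\in Q_t(X_t)$, and draw $U_{t+1}$ uniformly from $Q_t(X_t)$ with fresh randomness. Then $U_0,X_0,U_1,\dots,X_T,U_{T+1}$ is a Markov chain, and each $U_t$ is uniform on $[0,1)$. Given $X_t$, both $U_t$ and $U_{t+1}$ are uniform on $Q_t(X_t)$.

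Let $m_t$ be the midpoint of $Q_t(X_t)$, and put $\xi_t=U_{t+1}-m_t$ and $\eta_t=U_t-m_t$. Then
$$U_{T+1}-U_0=\sum_{t=0}^T\xi_t-\sum_{t=0}^T\eta_t.$$
By the Markov property, $\xi_t$ is symmetric given $\xi_0,\dots,\xi_{t-1}$, and $\eta_t$ is symmetric given $\eta_{t+1},\dots,\eta_T$.

For $\beta\le2$ we have $\frac12(|y+z|^\beta+|y-z|^\beta)\le(y^2+z^2)^{\beta/2}\le|y|^\beta+|z|^\beta$. By induction,
$$\mathbb E\Big|\sum_t\xi_t\Big|^\beta\le\sum_t\mathbb E|\xi_t|^\beta\le\sum_t\mathbb E\big(|Q_t(X_t)|/2\big)^\beta=(\sigma/2)^\beta.$$
The same bound holds for $\sum_t\eta_t$, by induction in reverse time. Since $\beta\ge1$, we get $\mathbb E|U_{T+1}-U_0|\le\sigma$.

Write $h$ for differential entropy. Any real variable $Z$ with a density has $h(Z)\le\log(2e\,\mathbb E|Z|)$. By data processing,
$$I(X_0;X_T)\ge I(U_0;U_{T+1})=-h(U_{T+1}\mid U_0)\ge-h(U_{T+1}-U_0)\ge-\log(2e\sigma).$$
∎

We use Lemma 1 in the following iterated form.

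**Lemma 4.** *In the setting of Lemma 1, let $X_0$ be deterministic and let $T=J\ell$ for positive integers $J,\ell$. Suppose that for every $0\le j<J$ and every possible value $y$ of $X_{j\ell}$,*
$$\sum_{t=(j+1)\ell}^T\sum_i\mathbb P(X_t=i\mid X_{j\ell}=y)^{1+\beta}\le(2e^2)^{-\beta}.\tag{2}$$
*Then $J\le\log(T+1)$.*

**Proof.** Condition on $X_{j\ell}$ and apply Lemma 1 on the times $(j+1)\ell,\dots,T$. With the Markov property, this gives
$$H(X_T\mid X_{j\ell})-H(X_T\mid X_{(j+1)\ell})=I(X_{(j+1)\ell};X_T\mid X_{j\ell})\ge1.$$
Summing over $j$ gives $J\le H(X_T)\le\log(T+1)$. ∎

**Proof of Theorem 1.** Put
$$\beta=\alpha-1,\qquad J=\lfloor\log(L+1)\rfloor+1,\qquad \ell=\lfloor L/(2J)\rfloor,\qquad T=J\ell\le L/2.$$
Run $q$ from $(L,L)$, and let $X_t$ count the horizontal moves among the first $t$. Since $J>\log(T+1)$, condition (2) fails for some $j$ and $y$.

Let $x$ be the corresponding state. Both of its coordinates are at least $L-T\ge L/2$. Conditioned on reaching $x$, the rest of the trajectory is a run of $q$ from $x$. For $\ell\le r\le T$ we have $w_x(|x|-r)=r+1\ge\ell$. By Definition 1, the left side of (2) is at most $(2L+1)e^{\beta D_\alpha(q,x)}/\ell^\beta$. Hence
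$$e^{D_\alpha(q,x)}>\frac{\ell}{2e^2(2L+1)^{1/\beta}}=\Omega\Big(\frac{L^{1-1/\beta}}{\log L}\Big).$$
∎

**Proof of Lemma 2.** Let $x=(a,b)$, and assume $b\le a$ by symmetry. If $b=0$, the unique path has overlap at most $a+1=\kappa(x)$ from each of its states.

Otherwise let $N=a+b$ and $J=\lceil\log_2(N+2)\rceil\ge2$. Note that $\sum_{r=0}^N1/(1+r)\le J$. All times below are integers in $[0,N]$. For a function $c$ of time, write $c(I)=\sum_{t\in I}c(t)$.

*Step 1: the hub times.* Set $c_1=0$ and $\theta_j=2J^22^{-j}$. For $j=1,\dots,J$, let $E_j$ consist of $0$, $N$, and every $t\ge1$ with
$$\lfloor c_j([0,t])/\theta_j\rfloor>\lfloor c_j([0,t-1])/\theta_j\rfloor.$$
Then define
$$\delta_j(t)=\operatorname{dist}(t,E_j),\qquad c_{j+1}(t)=c_j(t)+\frac{2^{-j}}{1+\delta_j(t)}.$$
Write $c=c_{J+1}$ and $E_0=\emptyset$. In words, a hub of level $j$ is scheduled whenever the coarser levels have accumulated a cost of $\theta_j$.

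For an interval $I$ we have $|E_j\cap I|\le3+c_j(I)/\theta_j$. Assign each $t\in I$ to a nearest point of $E_j$. Each point of $E_j\cap I$ contributes at most $2J$ to $\sum_{t\in I}1/(1+\delta_j(t))$. The nearest point outside $I$ on either side contributes at most $J$. Therefore
$$c_{j+1}(I)\le c_j(I)+2^{-j}\cdot2J\big(4+c_j(I)/\theta_j\big)=(1+1/J)\,c_j(I)+8J2^{-j}.$$
Iterating gives $c(I)\le e\,(c_j(I)+16J2^{-j})$.

If $I$ misses $E_j$ and $j\ge1$, then $c_j(I)<\theta_j$. For arbitrary $I$, we can use $c_1=0$. Together these give
$$c(I)\le28J^22^{-j}\quad\text{whenever }0\le j\le J\text{ and }I\cap E_j=\emptyset.\tag{3}$$

*Step 2: the paths.* For $1\le j\le J$, define
$$f_j(t)=\frac1J\min_{1\le i\le j}2^{i-j}\delta_i(t).$$
Each $f_j$ is $(1/J)$-Lipschitz, and $f_{j+1}\le f_j/2$. If $t\in E_j$, then $f_j(t)=\dots=f_J(t)=0$.

For a *label* $u\in\{-1,1\}^J$, put
$$z_t(u)=\sum_{j=1}^Ju_jf_j(t),\qquad b_t(u)=\Big\lfloor\frac bN\big(t+z_t(u)\big)\Big\rfloor,\qquad \Gamma_t(u)=(t-b_t(u),\,b_t(u)).$$
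The increments of $t+z_t(u)$ lie in $[0,2]$. Also $2b\le N$ and $z_0=z_N=0$. Hence $\Gamma(u)$ is a trajectory from the origin to $x$.

Let $\mathcal A_x$ be the union of these trajectories. The *cell* of a state $s\in\mathcal A_x$ in layer $t$ is $\{u:\Gamma_t(u)=s\}$. The partial policy at $s$ draws a label $u$ uniformly from this cell and moves to $\Gamma_{t-1}(u)$.

*Step 3: cells are small.* Fix $t$, and let $i$ be the number of indices $j$ with $f_j(t)\ge1/2$. These indices are $1,\dots,i$. Suppose that two distinct labels agree after position $i$, and that they first differ at position $j$. Their values of $z_t$ then differ by at least
$$2(f_j-f_{j+1}-\dots-f_i)\ge2f_i\ge1.$$
A cell is the preimage under $z_t$ of a half-open interval of length $N/b$. It therefore has at most $\lceil N/b\rceil2^{J-i}$ labels.

We claim that $2^{-i}\le2Jc(t)$. If $i=J$, then $2^{-J}\le1/(1+\delta_1(t))\le2c(t)$. Otherwise $f_{i+1}(t)<1/2$, so some $l\le i+1$ satisfies $2^{-i}\delta_l(t)<J2^{-l}$. Adding the inequality $2^{-i}\le2\cdot2^{-l}$ gives
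$$2^{-i}\le\frac{(J+2)2^{-l}}{1+\delta_l(t)}\le2Jc(t).$$
Thus
$$\text{every cell in layer }t\text{ has at most }2J\lceil N/b\rceil\,c(t)\,2^J\text{ labels.}\tag{4}$$

*Step 4: hubs spread the label.* Start from any state of $\mathcal A_x$, in layer $t_0$. For $t\le t_0$, let $P_t$ be the law of the label drawn in layer $t$. (We also draw a label at the origin.) The law $P_t$ is constant on the cells of layer $t$. For $t<t_0$ it is obtained by averaging $P_{t+1}$ over those cells, so $\max_uP_t(u)$ cannot increase as $t$ decreases.

If $t\in E_j$, then $z_t$ does not depend on $u_j,\dots,u_J$. Every cell of layer $t$ then has at least $2^{J-j+1}$ labels, and $\max_uP_t(u)\le2^{j-1-J}$.

Let $j(t)$ be the largest $j\in\{0,\dots,J\}$ such that $[t,t_0]$ misses $E_0,\dots,E_j$. The preceding observations give $\max_uP_t(u)\le2^{j(t)-J}$, which is trivial when $j(t)=J$. The probability of visiting a state is the $P_t$-mass of its cell. By (4), it is at most
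$$2J\lceil N/b\rceil\,2^{j(t)}c(t).$$
This also bounds the sum of the squared probabilities in layer $t$.

For each $j$, the set $\{t:j(t)=j\}$ is an interval that misses $E_j$. By (3), the overlap is at most $56J^3(J+1)\lceil N/b\rceil$. Finally, $\lceil N/b\rceil\le4\kappa(x)$. ∎

**Proof of Lemma 3.** Order the policies so that $K_1\le\dots\le K_M$. Let $r(s)$ be the least index with $s\in\mathcal A_r$, and let $q$ follow policy $r(s)$ at $s$.

Policy $r$ never leaves $\mathcal A_r$, so the index never increases along a backward trajectory. The visited states of index $r$, if there are any, form a single run. This run starts at a random state $Z_r$ and follows policy $r$. Write $\mu_r^z$ for the marginals of policy $r$ started at $z$. For every $s$ with $r(s)=r$,
$$\mu^x(s)\le\sum_z\mathbb P(Z_r=z)\,\mu_r^z(s).$$
The weights sum to at most one. By Jensen's inequality, the states of index $r$ contribute at most $K_r$ to the overlap. Only indices $r\le r(x)$ occur, so the total is at most $MK_{r(x)}$. ∎

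**Proof of Theorem 2.** Choose $K=O(\log^4L)$ so that Lemma 2 gives overlap at most $K\kappa(y)$ for all $y\in\{0,\dots,2L\}^2$. The marginals of a trajectory from $y$ sum to $|y|+1$. By Cauchy–Schwarz,
$$|\mathcal A_y|\ge\frac{(|y|+1)^2}{K\kappa(y)}\ge\frac{|B_y|}K.\tag{5}$$

Partition the grid into $O(\log^2L)$ groups. Group $(i,j)$ contains the states $(a,b)$ with $2^i\le a+1<2^{i+1}$ and $2^j\le b+1<2^{j+1}$. Fix a nonempty group, and let $y=(\lceil2^{i-1}\rceil-1,\lceil2^{j-1}\rceil-1)$. Let $\mathcal Z$ be the set of lattice points $z$ with
$$2^{i-1}\le z_1+1<2^{i+1},\qquad 2^{j-1}\le z_2+1<2^{j+1}.$$
Then $\mathcal Z\subseteq\{0,\dots,2L\}^2$ and $|\mathcal Z|\le16|B_y|$. Moreover, $x-s\in\mathcal Z$ for every $x$ in the group and every $s\in B_y$.

By (5), for uniform $z\in\mathcal Z$ the translate $z+\mathcal A_y$ contains any given state of the group with probability at least $1/(16K)$. By a union bound, some collection of $O(K\log L)$ translates covers the group.

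For each of these translates, define a partial policy on $(z+\mathcal A_y)\cup\mathcal A_z$. It follows the translated policy of $\mathcal A_y$ until it reaches $z$, and then follows the policy of $\mathcal A_z$. From any of its states, its overlap is at most
$$K\big(\kappa(y)+\kappa(z)\big)\le8K2^{|i-j|}.$$
This is at most $16K\kappa(x)$ for every $x$ in the group. These sets may extend beyond the grid, which is harmless because backward moves from a grid point stay in the grid.

In total there are $M=O(K\log^3L)$ partial policies. Lemma 3 gives
$$\operatorname{ov}(q_{\rm hub},x)\le16MK\kappa(x)=O(\kappa(x)\log^{11}L).$$
Since $w_x(t)/(|x|+1)\le1/\kappa(x)$, we also have $e^{D_2(q,x)}\le\operatorname{ov}(q,x)/\kappa(x)$. ∎

**Proof of Theorem 3.** The lower bound is trivial for $\alpha\le2$. It is Theorem 1 for $2\le\alpha\le3$, and it follows by monotonicity for $\alpha\ge3$.

The upper bound follows from Theorem 2 for $\alpha\le2$, and from Proposition 2 for $\alpha\ge3$. For $\beta=\alpha-1\in[1,2]$, use $(w\mu)^\beta\le(L+1)^{\beta-1}w\mu$ in Definition 1. This gives
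$$D_\alpha(q_{\rm hub})\le(1-1/\beta)\log(L+1)+D_2(q_{\rm hub})/\beta.$$
∎

**Proof of Corollary 1.** Suppose that the sum is finite, and choose $\ell$ with $\sum_{r\ge\ell}\mathrm{PRE}(r)^2\le(2e^2)^{-2}$. The chain $X_t=(t+S_t)/2$ then satisfies (2) with $\beta=2$ for every $J$. Lemma 4 gives $J\le\log(J\ell+1)$ for every $J$, which is false. ∎

## C PROOFS FOR SECTION 4 (BEYOND THE PLANAR GRID)

**Proof of Theorem 4.** The bound for $q_{\rm ME}$ is (1). For the construction, let $q_2$ be the hub backward on the planar grid of side $dL$. It has overlap at most $K\kappa(x)$, where now $K=O_d(\log^{11}L)$.

Define $q_m$ recursively for $3\le m\le d$. At a state $s=(s_1,s')$, sample a move of $q_2$ from $(s_1,|s'|)$. If that move lowers the first coordinate, lower $s_1$. Otherwise apply a move of $q_{m-1}$ to $s'$. This is a backward policy.

Let $\rho(s)=|B_x|\mu^x(s)/(|x|+1)$ be the density of the occupancy measure with respect to the uniform measure on $B_x$. We claim that in dimension $m$,
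$$\mathbb E_{\rm occ}\,\rho^{\theta_m}\le K,\qquad\text{where }\theta_m=\frac1{2^{m-1}-1}.$$
For $m=2$, the left side equals $|B_x|\operatorname{ov}(q_2,x)/(|x|+1)^2\le K$.

For $m>2$, a trajectory from $x=(x_1,x')$ combines a run of $q_2$ from $(x_1,|x'|)$ with an independent run of $q_{m-1}$ from $x'$. Their densities therefore multiply:
$$\rho(s)=\rho_2(s_1,|s'|)\,\rho'(s').$$
Let $Q$ make $s_1$ uniform on $\{0,\dots,x_1\}$ and draw $s'$ independently from the occupancy measure of $q_{m-1}$. Under $Q$, the pair $(s_1,|s'|)$ is uniform on its planar box. The occupancy measure of $q_m$ has density $\rho_2$ with respect to $Q$.

Put $\theta=\theta_m$, so that $2\theta/(1-\theta)=\theta_{m-1}$. Hölder's inequality and induction give
$$\mathbb E_{\rm occ}\,\rho^\theta=\mathbb E_Q\big[\rho_2^{1+\theta}(\rho')^\theta\big]\le\big(\mathbb E_Q\,\rho_2^2\big)^{\frac{1+\theta}2}\big(\mathbb E_Q(\rho')^{\theta_{m-1}}\big)^{\frac{1-\theta}2}\le K.$$
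This proves the claim.

The average of $w_x(t)$ over layers is $|B_x|/(|x|+1)$. Two applications of Jensen's inequality now give
$$D_1(q_d,x)\le\mathbb E_{\rm occ}\log\rho\le(2^{d-1}-1)\log K.$$
∎

**Proof of Theorem 5(a).** For each object $x$, fix a policy that minimizes $D_1(\cdot,x)$, and let $Q_x$ be its trajectory law from $x$. For a strictly positive probability vector $\lambda$, let $q_\lambda$ be the Markovization of $\sum_x\lambda_xQ_x$. On the states that are visited, $q_\lambda$ depends continuously on $\lambda$.

Draw $X$ from $\lambda$. Let $S_t$ and $S_t'$ be the states in layer $t$ under $Q_X$ and under $q_\lambda$, respectively. They have the same unconditional law, so
$$H(S'_t\mid X)\ge H(S'_t)-\log k\ge H(S_t\mid X)-\log k.$$
Averaging over layers gives $\sum_x\lambda_xR_x(q_\lambda)\le\log k$.

Fix $\varepsilon\in(0,1)$. For a probability vector $\omega$, put $\lambda(\omega)_x=(1-\varepsilon)\omega_x+\varepsilon/k$, and define the closed sets
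$$F_x=\Big\{\omega:R_x(q_{\lambda(\omega)})\le\frac{\log k}{1-\varepsilon}\Big\}.$$
Since $R_x\ge0$, every $\omega$ lies in $F_x$ for some $x$ in its support. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed subsets of a simplex with this property have a common point. Let $\varepsilon\to0$ and use the compactness of the set of policies. ∎

**Proof of Theorem 5(b).** Write $k=2^{m+1}$.

*The MDP.* Let $\mathcal Y$ be the set of tuples $(C_1,\dots,C_m)$, where $C_i$ is a word of length $2^i$ over $\{1,\dots,k\}$ with exactly one position left blank. A trajectory proceeds as follows.

1. Choose $Y\in\mathcal Y$ and keep it for $P$ layers.
2. Choose a letter and write it in the blank of $C_m$. This completes a word $S_m$.
3. For $i=m,\dots,1$, the state is $(C_1,\dots,C_{i-1},S_i)$, which does not record where the blank was. Pick a position of $S_i$ and discard the rest of that word. Write the picked letter in the blank of $C_{i-1}$, or output it as the object if $i=1$.

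Every $Y$ can reach every object $x$: choose the letter $x$ and always pick the position just filled. Some trajectory law to $x$ therefore makes $Y$ uniform. After Markovization, this shows that $\min_qD_1(q,x)\to0$ as $P\to\infty$.

Now fix $q$, draw the object $X$ uniformly, and let $\pi$ be the forward policy of this GFN, extended arbitrarily to unvisited states. Put $\Delta=\log|\mathcal Y|-H(Y)$. In each of the $P$ waiting layers, the entropy loss averaged over objects is
$$\log|\mathcal Y|-H(Y\mid X)=\Delta+\log k-H(X\mid Y).\tag{6}$$
It remains to bound $H(X\mid Y)$.

*Survival probabilities.* Suppose that the letter $u$ has been written in the blank of $C_i$. Let $g_i(y,u)$ be the probability that $\pi$ then picks the position just filled at each of the stages $i,\dots,1$. Set $g_0=1$. The value $g_i(y,u)$ depends only on $C_1,\dots,C_i$ and $u$.

If $y$ and $u$ are independent and uniform, the position of the blank in $C_i$ is uniform and independent of the state $(C_1,\dots,C_{i-1},S_i)$. Hence
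$$\mathbb E_{\rm unif}\,g_i(y,u)\le2^{-i}.\tag{7}$$

*The origin of the output.* Given $Y=y$, the output is determined by its origin $O$, which takes one of two forms.

- The initial letter $u$ survives all stages. This has probability $p_u\,g_m(y,u)$, where $p_u$ is the probability of choosing $u$.
- A nonblank position $j$ of $C_i$ is picked at stage $i$, and its letter survives all later stages. This has probability $p_{ij}\,g_{i-1}(y,C_i[j])$, where $p_{ij}$ is the probability of that pick.

The factors $p$ sum to at most $m+1$. Let $W(y)$ be the sum of the factors $g$ over all origins. Shannon entropy is at most Rényi entropy of order $1/2$. With Cauchy–Schwarz, this gives
$$H(X\mid Y=y)\le2\log\sum_o\sqrt{\mathbb P(O=o\mid Y=y)}\le\log\big((m+1)W(y)\big).$$

Under the uniform law on $\mathcal Y$, each nonblank letter of $C_i$ is uniform and independent of $C_1,\dots,C_{i-1}$. By (7),
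$$\mathbb E_{\rm unif}W\le k2^{-m}+\sum_{i=1}^m2^i\,2^{-(i-1)}=2(m+1).$$
The Gibbs variational inequality gives $\mathbb E\log W(Y)\le\Delta+\log\mathbb E_{\rm unif}W$. Therefore
$$H(X\mid Y)\le\Delta+\log\big(2(m+1)^2\big).$$

Substituting into (6), the average loss in each waiting layer is at least $\log k-2\log\log_2k-\log2$, for every $q$. The other $m+2$ layers have nonnegative loss. Since $\log2<1$, taking $P$ large enough in terms of $k$ completes the proof. ∎
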